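# A Direct Proof of No-Regret Caching with Delayed Hits

Claude

*Autonomous unpublished manuscript*

## Abstract

When fetching an item takes time, several requests may wait on one fetch, and the item cannot be cached until that fetch ends. Jiang, Ma, Li and Wang showed that their policy LA-FTPL nevertheless has $O(\sqrt{KT\log N\,(Z^2+C_BZ)})$ shadow regret on every oblivious request sequence. Here $K$ is the capacity, $N$ the number of items, $T$ the horizon, $Z$ the latency, and $C_B=Z(Z+1)/2$. Their proof bounds the regret of an ideal cache, counts its switches, and charges the real cache's lag to those switches under a tracking condition. We analyze the real cache directly, using one deterministic lemma and one telescoping sum. The proof needs no tracking condition, allows any initial cache, and removes a term from the bound. We also show that the logarithmic bound stated for their stochastic policy, UCB-DH, is false in its stated form.

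## 1 Introduction

A cache reduces latency by keeping some items close to their users. If the backend is slow, a request may find its item already on the way, an event called a *delayed hit* [2]. Theoretical work on delayed hits first concentrated on competitive ratios [3, 4]. Jiang et al. [1] then introduced a regret benchmark and proved that a perturbed-leader policy has sublinear regret on arbitrary request sequences. That result, Theorem 5 of [1], is the one we reprove.

The existing proof passes through an ideal cache that can change its contents instantly. This raises a question:

> *Can the regret bound be read directly from the admission rule of the physical cache?*

There are two obstacles. First, the physical cache need not hold the $K$ best-scoring items. Second, its state depends on all the perturbations through earlier evictions and fetches. We avoid both by looking back from a missed request to the moment when its item was discarded. Our results are the following.

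- **A direct proof.** Theorem 1 implies Theorem 5 of [1] for all parameter values, constants included. The whole argument is Eq. (1) and Appendices C.1 and C.2.
- **Switching regret.** The same argument gives Theorem 6 of [1] without its restart synchronization term.
- **The stochastic bound.** The other principal upper bound in [1], its Theorem 1, cannot be proved as stated. We give two counterexamples and a weaker statement that holds.

## 2 Delayed-Hit Caching Model

We use the model of [1]. Requests $r_1,\dots,r_T\in[N]$ arrive one per slot. The cache holds $K$ items, with $1\le K<N$; for $K=N$ a full cache has no regret. The latency $Z$ is a positive integer, and $C_B=1+2+\dots+Z$.

**Physical dynamics.** A fetch started in slot $\tau$ is pending until the beginning of slot $\tau+Z$, when the policy may admit the item. Write $\mathcal C_t$ for the cache in slot $t$ after this decision. A request for a cached item is free. Any other request waits for the pending fetch of its item, starting one if there is none, and pays the waiting time. At most one fetch completes per slot.

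**Shadow costs.** Let $a_t\in\{1,\dots,Z\}$ be the time that request $t$ would wait if nothing were ever cached. The fetches of this cacheless system are the *shadow fetches*. Put
$$g_{t,i}=a_t\mathbf 1\{r_t=i\},\qquad G_{t,i}=\sum_{s\le t}g_{s,i}.$$
These numbers are determined by the requests and $Z$. For every item $i$ and every interval $I$ of at most $Z$ slots,
$$\sum_{s\in I}g_{s,i}\le C_B. \tag{1}$$
Indeed, the nonzero terms are distinct elements of $\{1,\dots,Z\}$. Two equal waiting times would give two different shadow fetches of $i$ ending fewer than $Z$ slots apart, which is impossible.

**Comparators.** A fixed cache $A$ has loss $L_T(A)=\sum_{i\notin A}G_{T,i}$. Let $A^\star$ minimize this loss over sets of size $K$. A $B$-switching comparator is a sequence $A_1,\dots,A_T$ of sets of size at most $K$ that changes at most $B$ times. Its loss is $\sum_t a_t\mathbf 1\{r_t\notin A_t\}$.

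## 3 Stochastic Arrivals

This section explains why we do not reprove Theorem 1 of [1]. Section 4 is independent of it.

In the regenerative model of [1, Section 3], each request is either isolated or part of a burst of length between $2$ and $Z$. Item $i$ has request fraction $p_i$, bursty fraction $q_i$, mean burst length $\bar L_i$, and value
$$V_i=p_i\big[(1-q_i)Z+q_iC_B/\bar L_i\big].$$
With correct burst labels, the estimate $\widehat V_i(t)$ charges $Z$ per isolated request and $C_B$ per burst, and divides by $t$. UCB-DH gives $i$ the index
$$I_i(t)=\widehat V_i(t)+C_B\sqrt{2\log t/N_i(t)},$$
where $N_i(t)$ counts the requests for $i$ so far. When a fetch completes, it keeps the $K$ largest indices among the cached items and the fetched one.

Let $A_V$ consist of the $K$ items of largest value, and let $\Delta_j=\min_{i\in A_V}V_i-V_j$. Theorem 1 of [1] asserts that the expected physical latency exceeds the expected comparator loss by at most
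$$C\sum_{j\notin A_V}\frac{C_B^2\log T}{\Delta_j}+O\Big(\sum_{j\notin A_V}\Delta_j+KC_B\Big), \tag{2}$$
with $C$ universal. That paper uses one symbol for $A^\star$ and $A_V$, so we consider both comparators.

**Proposition 1 (Limits of UCB-DH).** *Run UCB-DH with correct burst labels.*

*(a) On a fixed stationary regenerative instance with positive gaps, its regret against $A^\star$ is at least $T/10-O(1)$.*

*(b) Let $N=2$ and $K=Z=1$. For every large $T$ divisible by $4$, some i.i.d. instance with gap at least $1/2$ has expected regret at least $T/(8e)-1$ against both $A^\star$ and $A_V$.*

*(c) On any trace, suppose that from slot $\sigma$ onward each item in $A_V$ has a larger index than each item outside it. Then the policy's shadow loss $\sum_t a_t\mathbf 1\{r_t\notin\mathcal C_t\}$ is at most $L_T(A_V)+Z\sigma+KC_B$.*

Appendix B contains the proof. Part (a) refutes (2) for the regret defined in [1, Eq. (4)], even with instance-dependent constants. Part (b) refutes it for either comparator when the constants depend only on $N,K,Z$.

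## 4 Adversarial Arrivals

From now on, the request sequence is arbitrary and is fixed before the policy draws its randomness.

### 4.1 Shadow Regret and LA-FTPL

The following is Algorithm 3 of [1].

> **Algorithm 1: LA-FTPL with parameter $\eta>0$**
>
> Draw independent $\gamma_1,\dots,\gamma_N\sim\mathrm{Exp}(1)$, and define the scores $S_i(t)=G_{t,i}+\eta\gamma_i$. Start from any set $\mathcal C_0$ of $K$ items. In slot $t$:
>
> 1. If a fetch of $p$ completes, form $\mathcal C_t$ by *discarding* from $\mathcal C_{t-1}\cup\{p\}$ an item $j$ with the smallest $S_j(t-1)$, choosing $p$ if it attains the minimum. Otherwise set $\mathcal C_t=\mathcal C_{t-1}$.
> 2. Serve $r_t$, starting a fetch if it is neither cached nor pending.

Discarding thus covers both eviction and bypassing. The shadow static regret is the expectation of
$$R_T=\sum_{t=1}^T a_t\mathbf 1\{r_t\notin\mathcal C_t\}-L_T(A^\star)
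=\sum_{j\in A^\star}G_{T,j}-\sum_{t=1}^T a_t\mathbf 1\{r_t\in\mathcal C_t\}. \tag{3}$$

### 4.2 Regret Analysis

Let $\theta_t$ be the $K$-th largest of the scores $S_j(t)$ with $j\ne r_t$. The next lemma is all that we need to know about the physical cache.

**Lemma 1 (Score of a missed item).** *If $i=r_t\notin\mathcal C_t$, then*
$$S_i(t)\le\max\{\eta\gamma_i,\theta_t\}+C_B.$$

**Theorem 1 (Static shadow regret).** *For every oblivious request sequence, every initial cache and every $\eta>0$,*
$$\mathbb E[R_T]\le\eta K(1+\log N)+\frac{C_BZT}{\eta}. \tag{4}$$
*In particular, $\eta\asymp\sqrt{T(Z^2+C_BZ)/(K(1+\log N))}$ gives*
$$\mathbb E[R_T]=O\Big(\sqrt{KT\log N\,(Z^2+C_BZ)}\Big).$$

The proofs are in Appendices C.1 and C.2. We track how far the top $K$ scores exceed a fixed floor. By Lemma 1, this total can rise only on a hit or when the requested score lies within $C_B$ of $\theta_t$. The latter event has probability at most $C_B/\eta$.

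**Remark 1 (Comparison with the original proof).** Theorem 5 of [1] is (4) with an additional term $Z^2T/\eta$, stated under a tracking condition. Its proof makes four estimates: a be-the-leader bound for the ideal cache, a stability bound, a switch count, and a charge of lag intervals to switches. Here one potential accounts for the hits of the physical cache. There is no second cache to synchronize, and there are no switches to count.

**Remark 2 (The initial cache).** The lag inequality in [1, Eq. (121)] overlooks the initial disagreement between its two caches. For $T=1$ its right side is zero, while its left side is $Z$ if only the ideal cache holds $r_1$. The floor in our potential pays for this start-up cost, so no separate argument is needed.

**Switching comparators.** RESTART-LA-FTPL resets $G$ and redraws $\gamma$ every $H$ slots, with $\eta$ tuned to horizon $H$. The cache and all physical and shadow fetches carry over.

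**Corollary 1 (Switching shadow regret).** *For $1\le H\le T$, the expected shadow regret of RESTART-LA-FTPL against the best $B$-switching comparator is*
$$O\left(T\sqrt{\frac{K\log N\,(Z^2+C_BZ)}{H}}+ZBH\right).$$

The proof is in Appendix C.3. This is the trade-off in Theorem 6 of [1] without the term $KC_BT/H$, so the same choice of $H$ yields its $T^{2/3}B^{1/3}$ rate.

## 5 Conclusion

An item is discarded only when $K$ others score at least as much. Until its next fetch completes, its score rises by at most $C_B$. These two facts let the usual perturbed-leader argument run on the physical cache itself, giving both the static and the switching guarantee.

## A Related Work

**Regret in caching.** Paschos et al. [5] treated caching as regret minimization, and Bhattacharjee et al. [6] analyzed a perturbed-leader cache. Later work allows switching costs [7], restricted update times [8], and partial observation [9]. In these models an item is available as soon as it is selected. The shadow benchmark, both policies and the restart scheme used here are due to Jiang et al. [1]. Theirs is the only earlier proof of the delayed-hit guarantee that we know.

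**Perturbed-leader analysis.** Telescoping the leader's score is the be-the-leader argument, and the principle that a large lead makes a decision stable appears in Kalai and Vempala [10]. See [11, Section 2] for a short account of both, and [12] for the potential viewpoint. Conditioning on the $K$-th largest score of the other items is used in [7, Eq. (9)] and in [1] to bound the probability of a switch. Our additions are Lemma 1 and the floor in the potential, which make these tools apply directly under delayed admission.

## B Stochastic Arrivals

*Proof of Proposition 1.* **(a)** Take $K=1$ and $Z=4$, so that $C_B=10$. Repeat the word
$$1,1,2,3,4,5,6,2,7,8$$
from a uniformly random phase. This process is stationary and regenerates every ten slots. Item 1 arrives in bursts of length two. Requests for any other given item are at least five slots apart and are isolated. Hence $V_1=1$, $V_2=4/5$, and $V_j=2/5$ for $j\ge3$.

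Each index converges to its value, so item 1 is eventually cached forever. The policy then pays $8\cdot4=32$ per period. The fixed cache $\{2\}$ pays $(4+3)+6\cdot4=31$.

**(b)** For $Z=1$ there are no bursts, and $V_i=p_i$. Take i.i.d. requests with $p_2=1/T$, so that $A_V=\{1\}$ and $\Delta_2=1-2/T$. With probability $\frac14(1-1/T)^{T-1}\ge1/(4e)$, item 2 is requested exactly once, in a slot $s\in(T/4,T/2]$. On this event, for large $T$ and all $t>s$,
$$I_2(t)\ge\sqrt{2\log t}>1+\sqrt{2\log t/(t-2)}\ge I_1(t).$$
Item 2 therefore occupies the cache after slot $s$, and the policy pays at least $T/2$. Its expected latency is thus at least $T/(8e)$, whereas $\mathbb E[L_T(A^\star)]\le\mathbb E[L_T(A_V)]=1$.

**(c)** From slot $\sigma$ onward no item of $A_V$ is discarded, since that would require $K$ other indices at least as large. The remaining uncached requests for such an item all wait on one fetch, so their shadow costs total at most $C_B$ by (1). Earlier slots cost at most $Z\sigma$, and items outside $A_V$ cost at most $L_T(A_V)$. ∎

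## C Adversarial Arrivals

### C.1 Proof of Lemma 1

*Proof.* The request waits on a physical fetch started in some slot $\tau$ with $t-Z<\tau\le t$. By (1),
$$S_i(t)\le S_i(\tau-1)+C_B.$$
If $i$ was not requested before $\tau$, then $S_i(\tau-1)=\eta\gamma_i$ and we are done.

Otherwise, let $s<\tau$ be the last slot in which it was requested. At the end of slot $s$, item $i$ was cached or pending. When request $\tau$ arrived, it was neither. So it was discarded in some slot $u$ with $s<u\le\tau$. Each of the $K$ items $j$ kept in that slot satisfies
$$S_j(t)\ge S_j(u-1)\ge S_i(u-1)=S_i(\tau-1),$$
because scores never decrease and $i$ is not requested strictly between $s$ and $\tau$. Hence $\theta_t\ge S_i(\tau-1)$. ∎

### C.2 Proof of Theorem 1

*Proof.* If $\eta<C_B$, then (4) follows from $R_T\le ZT$. Assume $\eta\ge C_B$. Define the floor, the potential and the near-tie event by
$$\lambda=C_B+\eta\max_j\gamma_j,\qquad
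\Phi_t=\max_{|A|\le K}\sum_{j\in A}\big(S_j(t)-\lambda\big),\qquad
E_t=\{\theta_t<S_{r_t}(t)\le\theta_t+C_B\}.$$
All initial scores are below $\lambda$, so $\Phi_0=0$. We claim that
$$\Phi_t-\Phi_{t-1}\le a_t\mathbf 1\{r_t\in\mathcal C_t\}+a_t\mathbf 1\{E_t\}. \tag{5}$$

Only the score of $i=r_t$ changes in slot $t$, and it rises by $a_t$. Thus the left side is at most $a_t$, and it suffices to prove $E_t$ when $\Phi_t>\Phi_{t-1}$ and $i\notin\mathcal C_t$. In that case every maximizing set at time $t$ contains $i$. Take one such set $A$.

- Deleting $i$ from $A$ strictly lowers its value, so $S_i(t)>\lambda\ge\eta\gamma_i+C_B$. Lemma 1 then forces $S_i(t)\le\theta_t+C_B$.
- Since $|A\setminus\{i\}|<K$, some $j\notin A$ has $S_j(t)\ge\theta_t$. Exchanging $i$ for $j$ strictly lowers the value, so $S_i(t)>\theta_t$.

This proves (5). Sum it over $t$, and use (3) together with $\Phi_T\ge\sum_{j\in A^\star}(G_{T,j}+\eta\gamma_j-\lambda)$. This gives
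$$R_T\le\sum_{j\in A^\star}(\lambda-\eta\gamma_j)+Z\sum_{t=1}^T\mathbf 1\{E_t\}. \tag{6}$$

The requests are fixed, so $A^\star$ is deterministic and $\theta_t$ is independent of $S_{r_t}(t)$. The latter has density at most $1/\eta$, so $\Pr(E_t)\le C_B/\eta$. The maximum of $N$ independent $\mathrm{Exp}(1)$ variables has mean $\sum_{k=1}^N1/k\le1+\log N$, so
$$\mathbb E[\lambda-\eta\gamma_j]\le C_B+\eta\log N\le\eta(1+\log N).$$
Taking expectations in (6) gives (4). Substituting the stated $\eta$ gives the rate. ∎

### C.3 Proof of Corollary 1

*Proof.* Number the slots of a block from $1$. Lemma 1 holds for the scores of this block, whatever state it inherits. If $\tau\ge1$, the proof is unchanged, counting only requests within the block. If $\tau\le0$, then $t<Z$, and (1) gives $S_i(t)\le\eta\gamma_i+C_B$.

Appendix C.2 uses the dynamics only through Lemma 1, so (4) holds on each block. There are at most $2T/H$ blocks. Each block on which the comparator is constant contributes $O(\sqrt{KH\log N\,(Z^2+C_BZ)})$. At most $B$ blocks remain, and each contributes at most $ZH$. ∎

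## D Limitations and Scope

Like the results they reprove, Theorem 1 and Corollary 1 concern shadow loss and oblivious requests. They make no claim about physical latency or adaptive adversaries. Proposition 1(c) is weaker than (2): it concerns shadow loss, compares only with $A_V$, and does not bound $\sigma$. We do not address the lower bounds or experiments of [1].
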